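# The Limits of Non-convergence Detection by a Fixed Stein Kernel on Biological Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernelized Stein discrepancy for biological sequences (KSD-B) is known to detect non-convergence when the model's mutation process drifts towards shorter sequences. We study how far this condition can be relaxed when the kernel is fixed before the model. Take the model with independent uniform letters and stop probability $1-\rho$, and allow each likelihood to be reweighted by a factor in $[1,K]$. If there are at least four letters, $\rho>1/\sqrt3$ and $K=\rho^{-6}$, then every integrable kernel, bounded or not, fails for some reweighted model. At mean length 300, this is a change of about 2% in the likelihoods. For bounded kernels we find the exact tolerance. It is $K<\rho^{-1}$ for Metropolis rates and $K<\rho^{-2}$ for square root rates, and no balancing function does better. For general base models with finite mean length and regular mutation rates, one bounded kernel serves all reweightings if and only if they share one drift field. Finally, with Metropolis rates, one bounded vector field kernel serves every full-support autoregressive model with a constant stop probability. When that probability is below $1/2$, no scalar field kernel of subexponential growth does.

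## 1. Introduction

Models of DNA and protein sequences are often known only up to normalization, and samples from them are often approximate. Amin, Weinstein & Marks (2023) introduced the KSD-B to evaluate such models and samples. Their central guarantee is detection of non-convergence: if the discrepancy of $q_n$ from the model $p$ tends to zero, then $q_n\to p$.

The guarantee assumes that deletions outpace insertions at every long sequence. Amin et al. verify this for profile hidden Markov models (pHMMs) with Metropolis rates, and they exhibit a simple autoregressive model that violates it. For a large learned model the assumption is hard to check. One would therefore like a kernel that works for every model whose likelihoods are close to those of a well-behaved one. This seems a modest request. A bounded reweighting creates no bottlenecks, and it preserves Poincaré and log-Sobolev inequalities (Holley & Stroock, 1987).

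In this article we show that the request can be met only for very small reweightings. For the simplest pHMM over DNA or protein letters, the relative error that a kernel can tolerate is of the order of one over the mean sequence length. For bounded kernels, detection is lost exactly when the drift assumption stops holding throughout the family. We also show that vector fields, the main innovation of the KSD-B, can escape this limit on a natural class of autoregressive models, while scalar fields of subexponential growth cannot.

The lower bounds share one mechanism. The KSD-B reads the model only at the samples and their single mutants. In a sparse sample these neighborhoods are disjoint, so we can alter the model on each one to imitate a different mutation process. Sequence space is large enough that a sparse random sample still reproduces averages in the kernel's Hilbert space.

Sec. 2 gives background. Sec. 3 treats arbitrary integrable kernels. Sec. 4 gives exact conditions for bounded kernels. Sec. 5 separates scalar from vector fields, and Sec. 6 concludes. Proofs are in Appx. A.

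**Related Work** The closest results are three counterexamples of Amin et al. (2023). Their Prop. B.15 defeats bounded kernels with a model that has severe bottlenecks between lengths. Their Props. B.16 and B.17 defeat bounded scalar field kernels and thin-tailed vector field kernels, and a change of kernel repairs both failures. Our Thm. 3.1 needs no bottleneck and applies to every integrable kernel.

The use of well-separated sample points comes from Gorham & Mackey (2017, Thm. 6), who study thin-tailed kernels on $\mathbb R^d$. Barp et al. (2024) show that bounded kernels fail for heavy-tailed Euclidean targets. Positive results rest on drift conditions (Gorham & Mackey, 2017; Hodgkinson et al., 2020; Barp et al., 2024). Kanagawa et al. (2022) note the difficulty of checking such conditions and ask for a discrepancy that adapts to the target. On sequence space, Thm. 4.1 shows that a fixed bounded kernel cannot supply this adaptivity. Baum et al. (2023) develop a scalar field discrepancy for sequences. Liu et al. (2026) survey the wider field.

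## 2. Background

**Sequences and Mutations** Let $\mathcal B$ be an alphabet of size $b\ge2$, and let $S=\bigcup_{L\ge0}\mathcal B^L$. Write $n(X,Y)$ for the number of single substitutions, insertions or deletions that take $X$ to $Y\ne X$. This number is symmetric. Pairs with $n(X,Y)>0$ form the edges of a graph, whose metric $d$ is edit distance.

A *balancing function* is a continuous, non-decreasing $\chi:(0,\infty)\to(0,\infty)$ with $\chi(t)=t\chi(1/t)$ (Zanella, 2020). The Metropolis choice is $\chi(t)=1\wedge t$. All models $p$ in this article have full support. The rates
$$T_{p,X\to Y}=n(X,Y)\,\chi\big(p(Y)/p(X)\big)$$
satisfy detailed balance for $p$.

**KSD-B** A vector field is a function $g$ on oriented edges with $g(X,Y)=-g(Y,X)$. The Stein operator is $\mathcal T_pg(X)=\sum_YT_{p,X\to Y}\,g(X,Y)$. Let $k$ be a kernel whose Hilbert space $\mathcal H_k$ consists of vector fields, with features $k_{(X,Y)}$. Then
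$$\text{KSD-B}_{p,k}(q)=\|E_q\xi_p\|_k,\qquad \xi_p(X)=\sum_YT_{p,X\to Y}\,k_{(X,Y)}.$$
This is defined when $q$ is *$p,k$-integrable*, meaning $E_{X\sim q}\sum_YT_{p,X\to Y}\|k_{(X,Y)}\|_k<\infty$. A scalar field kernel on $S$ is the special case $k_{(X,Y)}=k_Y-k_X$.

We call $k$ *integrable for $p$* if $p$ itself is $p,k$-integrable. Amin et al. use this condition to ensure $E_p\xi_p=0$, which then follows by cancelling the two orientations of each edge.

**Definition 2.1.** The kernel $k$ *detects non-convergence to $p$* if $\text{KSD-B}_{p,k}(q_n)\to0$ implies $q_n\to p$ for all $p,k$-integrable $q_n$. It is *blind at $p$* if $\text{KSD-B}_{p,k}(q_n)\to0$ for some distributions $q_n$, each supported on finitely many sequences of length at least $n$.

Blindness is a strong form of failure, since the total variation distance from $q_n$ to $p$ tends to one.

**The Drift Assumption** Let $\mathrm{del}_p(X)$ and $\mathrm{ins}_p(X)$ be the total deletion and insertion rates at $X$. Put $\mathrm{gap}_p(L)=\min_{|X|=L}[\mathrm{del}_p(X)-\mathrm{ins}_p(X)]$. Assumption B.3 of Amin et al. requires a finite mean total rate, and a concave $V\to\infty$ and an $\epsilon>0$ with
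$$\mathrm{gap}_p(L)\gtrsim \frac{V(L)^{(1+\epsilon)/(2+\epsilon)}}{V(L)-V(L-1)}.$$
We call this the *drift assumption*. The inequality holds if $\mathrm{gap}_p(L)\gtrsim L$, and it forces $\mathrm{gap}_p(L)>0$ eventually.

**Perturbations** For a base model $p_0$ and $K\ge1$, define
$$\mathcal P(p_0,K)=\{p\propto a\,p_0 : a:S\to[1,K]\}.$$
Each member's likelihoods are within a factor $K$ of those of $p_0$. Since $\chi(Kt)\le K\chi(t)$, a kernel integrable for $p_0$ is integrable for every member. Our running example is the simplest pHMM,
$$p_\rho(X)=(1-\rho)(\rho/b)^{|X|},\qquad 0<\rho<1,$$
which has mean length $\rho/(1-\rho)$.

## 3. Perturbing the Model

In this section we assume nothing about the kernel beyond integrability. The base model need only have a min-entropy per letter that exceeds twice the decay rate of its length distribution.

**Theorem 3.1.** *Say there are constants $h>2\mu>0$ and $C$ such that, for infinitely many $L$,*
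$$p_0(\mathcal B^L)\ge e^{-\mu L}/C,\qquad \max_{|X|=L}p_0(X)\le Ce^{-hL}p_0(\mathcal B^L).$$
*Choose $x\in(0,1)$ small enough that*
$$h_x:=h-\log\frac{1+(2b-1)x}{1-x}>2\mu,$$
*and let $K>x^{-2\mu/h_x}$. Then, for every balancing function, every kernel integrable for $p_0$ is blind at some $p\in\mathcal P(p_0,K)$.*

The proof is in Appx. A.2. For a full-support pHMM whose states are all visited with positive probability, take $e^{-\mu}$ to be the largest self-transition probability. Take $e^{-h}$ to be the largest emission probability of an insertion state. The two displayed bounds then hold, so the theorem applies whenever $h>2\mu$.

**Corollary 3.2.** *If $\rho^2b>1$, the conclusion of Thm. 3.1 holds for $p_\rho$ with some finite $K$. If $b\ge4$ and $\rho>1/\sqrt3$, it holds with $K=\rho^{-6}$.*

For DNA, $\rho^2b>1$ says only that the mean length exceeds one. This condition is sharp apart from the case of equality, and so is the factor two in Thm. 3.1.

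**Proposition 3.3.** *Say $\rho^2b<1$. There is one kernel that, for every balancing function and every finite $K$, is integrable for and detects non-convergence to every $p\in\mathcal P(p_\rho,K)$.*

**Other Stein Operators** One might instead enlarge the neighborhoods, or let the kernel depend on nearby likelihood ratios. For features of subexponential growth, the tolerance remains at most a fixed power of $1/\rho$.

**Proposition 3.4.** *Fix an integer $R\ge1$ and $K\ge\rho^{-2R}$. Say each $p\in\bigcup_{K'}\mathcal P(p_\rho,K')$ is assigned a map $\xi_p$ from $S$ to a fixed Hilbert space, such that:*

1. *$E_p\xi_p=0$;*
2. *$\xi_p(X)$ depends on $p$ only through the ratios $p(Y)/p(X)$ with $d(X,Y)\le R$;*
3. *$\|\xi_p(X)\|\le e^{o(|X|)}$ uniformly over $p\in\mathcal P(p_\rho,K)$.*

*Then the discrepancy $q\mapsto\|E_q\xi_p\|$ is blind at some $p\in\mathcal P(p_\rho,K)$.*

## 4. Detecting Non-convergence with One Kernel

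In this section we determine exactly when one bounded kernel serves a whole family $\mathcal P(p_0,K)$.

**A Common Drift Field** A rich Hilbert space might be expected to contain a different Lyapunov function for each model in the family. We show that this cannot help. Call $p_0$ *regular* if it has finite mean length, and if $\chi(p_0(Y)/p_0(X))$ is bounded above over all edges and bounded away from zero over substitutions. With Metropolis rates, every full-support pHMM with positive emission probabilities is regular.

**Theorem 4.1.** *Say $p_0$ is regular. The following are equivalent.*

1. *Some bounded vector field kernel detects non-convergence to every $p\in\mathcal P(p_0,K)$.*
2. *There are a bounded vector field $g$ and a finite set $F$ such that $\mathcal T_pg\ge1$ outside $F$ for every $p\in\mathcal P(p_0,K)$.*

*If these hold, then $E_{p_0}K^{|X|/2}<\infty$. If they fail, every bounded vector field kernel is blind at some member of the family.*

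The proof is in Appx. A.3. In particular, if the length distribution has no exponential moment, bounded kernels tolerate no $K>1$.

**The Exact Tolerance** For $p_\rho$ we can compute the threshold and allow unbounded kernels. Define
$$\Lambda=\max_{1\le a\le K}\frac{b\,\chi\big(K\rho/(ab)\big)}{\chi\big(b/(a\rho)\big)},\qquad \kappa(L)=\max_{|X|=L,\ d(X,Y)=1}\|k_{(X,Y)}\|_k^2 .$$

**Theorem 4.2.** *For any balancing function, the following are equivalent.*

1. *$\Lambda<1$.*
2. *Every $p\in\mathcal P(p_\rho,K)$ satisfies the drift assumption.*
3. *Some bounded vector field kernel detects non-convergence to every $p\in\mathcal P(p_\rho,K)$.*

*If $\Lambda\ge1$, every kernel integrable for $p_\rho$ with $\limsup_L\kappa(L)^{1/L}<b$ is blind at some member of the family.*

**Corollary 4.3.** *The condition $\Lambda<1$ means $K<\rho^{-1}$ for $\chi(t)=1\wedge t$, and $K<\rho^{-2}$ for $\chi(t)=\sqrt t$. For every balancing function it implies $K<\rho^{-2}$.*

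The proofs are in Appx. A.4. On these families the drift assumption cannot be weakened for bounded kernels, and square root rates are optimally robust. The growth rate $b$ cannot be raised in general, since the kernel of Prop. 3.3 has $\kappa(L)^{1/L}\to b$.

## 5. Scalar Field and Vector Field Kernels

Amin et al. show that bounded scalar field kernels fail, but that scalar field kernels of polynomial growth detect non-convergence to pHMMs. This leaves open whether modest growth always makes up for the restriction to scalar fields. In this section we show that it does not.

Let $\mathcal A_\rho$ be the set of autoregressive models with constant stop probability,
$$p(X)=(1-\rho)\rho^{|X|}\prod_{i=1}^{|X|}\pi(x_i\mid x_1\cdots x_{i-1}).$$
Here the next-letter distributions $\pi$ are positive and otherwise arbitrary. Let $\mathcal A_{\rho,\eta}$ be the subset with $|b\pi-1|\le\eta$ everywhere.

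**Theorem 5.1.** *Let $\chi(t)=1\wedge t$.*

*(A) One bounded vector field kernel detects non-convergence to every $p\in\mathcal A_\rho$, for every $\rho$.*

*(B) Say $\rho^{-1}-1<\eta<1$. Every scalar field kernel with $k(X,X)\le e^{o(|X|)}$ is blind at some $p\in\mathcal A_{\rho,\eta}$.*

The proof is in Appx. A.5. Note that $\rho^{-1}-1$ is one over the mean length. Part (B) covers the unbounded Hamming and kmer spectrum kernels of Amin et al.

A vector field can test only the edges that remove or append a final letter, and there the stop probability fixes the drift. A scalar field sees only the total flow into and out of each sequence. It can therefore be fooled by the stationary law of a nonreversible process.

## 6. Conclusion

We have shown that, with a fixed kernel, the KSD-B's guarantee is sensitive to small changes in the likelihood. We have also located the point of failure for bounded kernels.

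These are worst-case, asymptotic results. The bad model depends on the kernel, and faithfulness against a fixed $q$ is unaffected. Kernels built from global information about the model are not excluded. We do not claim that the exponent in Cor. 3.2 is optimal. In its regime, the best tolerance over all integrable kernels and balancing functions lies between $\rho^{-2}$ and $\rho^{-6}$.

## A. Proofs

Sec. A.1 proves a sufficient condition for detection and a sufficient condition for blindness. Secs. A.2–A.5 prove the results of the main text in order.

### A.1. Notation and Two Lemmas

Constants $c,C>0$ may change from line to line. Write $X^-$ for $X$ without its last letter. Let $N_j(X)$ be the ball of radius $j$ about $X$, so $|N_j(X)|\le C_j(|X|+1)^j$.

Let $\delta_{(X,Y)}$ be the vector field equal to $1$ at $(X,Y)$, to $-1$ at $(Y,X)$, and to $0$ elsewhere. Put $k_\delta=\sum_e\delta_e\otimes\delta_e$, with one term per edge. If $g$ is a bounded vector field, then $k_\delta+g\otimes g$ is a bounded kernel whose Hilbert space contains $g$ and every $\delta_e$.

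The first lemma is a discrete form of the usual argument from separation and tightness (Hodgkinson et al., 2020; Barp et al., 2024).

**Lemma A.1.** *Say $k$ is integrable for $p$. Say $\mathcal H_k$ contains every $\delta_{(X,X^-)}$, and a field $g$ with $\mathcal T_pg\ge1$ outside a finite set. Then $k$ detects non-convergence to $p$.*

*Proof.* Suppose $\text{KSD-B}_{p,k}(q_n)\to0$. For $X\neq\emptyset$,
$$E_{q_n}\mathcal T_p\delta_{(X,X^-)}=p(X)T_{p,X\to X^-}\left(\frac{q_n(X)}{p(X)}-\frac{q_n(X^-)}{p(X^-)}\right)\to0 .$$
So every subsequence has a further subsequence along which $q_n\to sp$ pointwise, for some $s\in[0,1]$. Since $\mathcal T_pg-1\ge0$ outside a finite set, Fatou's lemma gives
$$-1=\lim_n E_{q_n}(\mathcal T_pg-1)\ge sE_p(\mathcal T_pg-1)=-s.$$
Hence $s=1$. □

For the second lemma, fix $p_0$, $K$ and a radius $R$. An *environment* at $X$ is a function $a:N_R(X)\to[1,K]$. Suppose that, for $p\propto ap_0$, the feature $\xi_p(X)=\xi(X,a)$ depends only on the environment at $X$. Suppose also that $\|\xi(X,a)\|\le W(X)$, where $W\ge1$. For the KSD-B we take $R=1$ and
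$$W(X)=1+K\sum_YT_{p_0,X\to Y}\|k_{(X,Y)}\|_k .$$

A *plan* is a non-negative, countably supported measure $m$ on pairs $(X,a)$, with marginal $m(X)$. Its environments need not agree where they overlap. The lemma turns plans into one consistent model. Its proof combines hard-core thinning (Matérn, 1960) with Maurey's sampling argument (Pisier, 1981).

**Lemma A.2.** *Say there are plans $m_N$ such that, as $N\to\infty$:*

*(P1) the total mass tends to $1$, and $m_N(X)\to0$ for each $X$;*

*(P2) $\sum_Xm_N(X)W(X)<\infty$ for each $N$, and $\big\|\sum_{X,a}m_N(X,a)\xi(X,a)\big\|\to0$;*

*(P3) $\sum_X(|X|+1)^{6R}m_N(X)^2W(X)^2\to0$.*

*Then the discrepancy is blind at some $p\in\mathcal P(p_0,K)$.*

*Proof.* Fix $\ell$ and a small $\varepsilon>0$. Take $N$ large, discard all sequences of length at most $\ell$, and then discard all sufficiently long sequences. This leaves a plan $m$ on finitely many sequences. It has mass at least $3/4$, it has $\|\sum m\,\xi\|\le\varepsilon$, and its sum in (P3) is at most $\varepsilon^2$.

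Give every sequence in $S$ an independent uniform label in $[0,1]$. Select $X$ if its label is the smallest in $N_{2R}(X)$. This event has indicator $I_X$ and probability $\theta_X=|N_{2R}(X)|^{-1}$. Distinct selected sequences have disjoint balls of radius $R$.

For each $X$ with $m(X)>0$, independently draw $a_X\sim m(\cdot\mid X)$, and put
$$w(X)=m(X)I_X/\theta_X,\qquad G_X=w(X)\big(1,\xi(X,a_X)\big).$$
Then $\sum_XG_X$ has expectation $(\sum m,\sum m\,\xi)$. Moreover, $G_X$ and $G_{X'}$ are independent when $d(X,X')>4R$. Bounding each remaining covariance by the average of the two variances gives
$$E\Big\|\sum_X(G_X-EG_X)\Big\|^2\le\sum_X|N_{4R}(X)|\,\frac{2m(X)^2W(X)^2}{\theta_X}\le C\varepsilon^2 .$$

So some outcome has $\sum w\ge1/2$ and $\|\sum_Xw(X)\xi(X,a_X)\|\le C\varepsilon$. Let $q$ be $w$ normalized. Set $a=a_X$ on $N_R(X)$ for each $X$ in the support of $q$; these balls are disjoint. However $a$ is extended to $S$, the model $p\propto ap_0$ has $\|E_q\xi_p\|\le 2C\varepsilon$.

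Repeat with $\varepsilon\to0$, each time taking $\ell$ to exceed all earlier sample lengths by $2R$. The balls from different rounds are disjoint. Set $a=1$ everywhere else. □

### A.2. Proofs for Arbitrary Kernels

*Proof of Theorem 3.1.* An integrable kernel may be enormous on a few sequences. We build a slowly varying reweighting that avoids these sequences and still sends mass to infinity.

Choose $s\in(2\mu/h_x,1)$ and $\varepsilon>0$ with
$$x^{-s}e^{2\varepsilon}\le K,\qquad sh_x>2\mu+2\varepsilon .$$
The function $\psi=p_0W$ is summable because $k$ is integrable. Define
$$H(X)=\sum_{Z\in S}\psi(Z)\,x^{s\,d(X,Z)},\qquad u(X)=e^{-\varepsilon|X|}H(X)^{-1/2}.$$
Note that $H\ge\psi$. Any two points of $N_1(X)$ are within distance two. So the maximum of $u$ on $N_1(X)$ is at most $x^{-s}e^{2\varepsilon}\le K$ times its minimum there.

We claim $E_{p_0}u=\infty$. Fix $Z$, and encode each $X\in\mathcal B^L$ by an optimal alignment with $Z$. Each letter of $X$ is a copy, one of $b-1$ substitutions, or one of $b$ insertions. In each of the $L+1$ gaps of $X$, some number of letters of $Z$ is deleted. These data determine $X$, so
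$$\sum_{|X|=L}x^{d(X,Z)}\le\big(1+(2b-1)x\big)^L(1-x)^{-(L+1)} .$$

Take $L$ as in the hypothesis, and let $E_L$ denote expectation under $p_0$ given $|X|=L$. Then $E_Lx^{d(X,Z)}\le Ce^{-h_xL}$, uniformly in $Z$. Concavity of $t^s$ gives $E_LH\le Ce^{-sh_xL}$. Convexity of $t^{-1/2}$ then gives
$$\sum_{|X|=L}p_0(X)u(X)\ge c\,e^{(sh_x/2-\mu-\varepsilon)L}.$$
The right side is unbounded, which proves the claim.

Put $u_N=u\wedge N$ and $Z_N=E_{p_0}u_N$, so that $Z_N\to\infty$. Let $m_N(X)=p_0(X)u_N(X)/Z_N$. At $X$ use the environment $u_N/\min_{N_1(X)}u_N$, which takes values in $[1,K]$. We check the conditions of Lemma A.2.

(P1) holds since $m_N(X)\le p_0(X)u(X)/Z_N$.

For (P2), we have $\sum m_NW\le N\sum\psi/Z_N<\infty$. The environment at $X$ gives exactly the rates of the model $m_N$. So $k$ is integrable for $m_N$, and the sum in (P2) is $E_{m_N}\xi_{m_N}=0$.

For (P3), the bound $H\ge\psi$ gives
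$$\sum_X(|X|+1)^6m_N(X)^2W(X)^2\le Z_N^{-2}\sum_X(|X|+1)^6e^{-2\varepsilon|X|}\psi(X)\to0 .\qquad\square$$

*Proof of Corollary 3.2.* Take $\mu=\log(1/\rho)$ and $h=\log b$. Then $h>2\mu$ exactly when $\rho^2b>1$. For $b\ge4$ and $x=1/25$, we have $e^{-h_x}=1/b+1/12\le1/3$. So $h_x>2\mu$ when $\rho>1/\sqrt3$. Since $25<3^3$, we also have $x^{-2\mu/h_x}<\rho^{-6}$. □

*Proof of Proposition 3.3.* Take
$$k=k_\delta+\sum_{X\ne\emptyset}|X|^2b^{|X|}\,\delta_{(X,X^-)}\otimes\delta_{(X,X^-)} .$$
It is integrable because $\sum_L(L+1)^2(\rho\sqrt b)^L<\infty$.

Let $[X]$ be the set of sequences with prefix $X$. For $p\in\mathcal P(p_\rho,K)$, define a vector field supported on the edges $\{X,X^-\}$ by
$$g(X,X^-)=\frac{p([X])}{p(X)T_{p,X\to X^-}}\le\frac{K}{(1-\rho)\,\chi(b/(K\rho))}.$$
Then $\|g\|_k^2\le C\sum_{L\ge1}b^L/(L^2b^L)<\infty$. For $X\ne\emptyset$, detailed balance gives
$$\mathcal T_pg(X)=\frac{p([X])-\sum_{y\in\mathcal B}p([Xy])}{p(X)}=1 .$$
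Apply Lemma A.1. □

*Proof of Proposition 3.4.* Let $m_N\propto\rho^{-(|X|\wedge N)}p_\rho$. The ratio $m_N/p_\rho$ varies by a factor of at most $\rho^{-2R}\le K$ on each ball $N_R(X)$. After rescaling, it therefore defines an environment with $\xi(X,a)=\xi_{m_N}(X)$. These features have mean zero under $m_N$. The length distribution of $m_N$ has a geometric tail, and $m_N(X)\le b^{-|X|}/N$. Taking $W(X)=e^{o(|X|)}$, conditions (P1)–(P3) follow. □

### A.3. Necessity of a Common Drift Field

We use a known bound on Hamming graphs (Squier et al., 2001), and include a short proof.

**Lemma A.3.** *A nonempty $D\subseteq\mathcal B^L$ contains at most $(b-1)|D|\log_b|D|$ ordered pairs that differ by one substitution.*

*Proof.* Let $X$ be uniform on $D$. Let $d_i(X)\le b-1$ count its neighbors in $D$ that differ at position $i$. By the chain rule, the entropy $\log|D|$ is at least the sum over $i$ of the entropy of $x_i$ given all other letters. That sum is $\sum_iE\log(1+d_i(X))$. By concavity it is at least $\frac{\log b}{b-1}\sum_iE\,d_i(X)$. □

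*Proof of Theorem 4.1.* By regularity, there is an $A\ge1$ such that, in every environment, each single mutation has rate at most $A$ and each substitution has rate at least $1/A$. Bounded kernels are therefore integrable, and satisfy $W(X)\le C(|X|+1)$.

**Sufficiency** If (2) holds, Lemma A.1 applied to $k_\delta+g\otimes g$ gives (1).

For the moment bound, let $p_N\propto K^{(|X|\wedge N)/2}p_0$. On each ball $N_1(X)$, this model is proportional to a member of the family. Hence $\mathcal T_{p_N}g\ge1$ outside $F$, and $\mathcal T_{p_N}g\ge-C$ on $F$. Since $E_{p_N}\mathcal T_{p_N}g=0$, we get $p_N(F)\ge1/(1+C)$. The normalizing constants $E_{p_0}K^{(|X|\wedge N)/2}$ are therefore bounded in $N$.

**A Plan with Small Current** Now suppose (2) fails, and let $k$ be bounded. Write $T_a$ and $\mathcal T_a$ for the rates and the operator in environment $a$. For each $N$, no field with $|g|\le N$ has $\mathcal T_ag(X)\ge1$ for all $|X|>N$ and all $a$.

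These fields form a compact set in the product topology, so finitely many of the constraints are already infeasible. The minimax theorem then gives a finitely supported probability plan $m$, on lengths greater than $N$, with
$$\max_{|g|\le N}\sum_{X,a}m(X,a)\,\mathcal T_ag(X)<1 .$$
Define its current by
$$J(X,Y)=\sum_am(X,a)T_{a,X\to Y}-\sum_am(Y,a)T_{a,Y\to X}.$$
The maximum above equals $N\sum_e|J(e)|$, with one term per edge. Hence
$$\sum_e|J(e)|<\frac1N,\qquad\Big\|\sum m\,\xi\Big\|=\Big\|\sum_eJ(e)k_e\Big\|\le\frac CN. \tag{1}$$

**Removing Large Atoms** Fix $L>N$. Let $j_L$ be the sum of $|J|$ over the substitution edges in $\mathcal B^L$. Put $D(t)=\{X\in\mathcal B^L:m(X)>t\}$ and $\gamma=1/(2A^2)$.

Let $Y$ be a substitution neighbor of $X\in D(t)$. If $m(Y)\le\gamma m(X)$, then $m(X)\le2A|J(X,Y)|$. Otherwise $Y\in D(\gamma t)$ and $m(X)\le\gamma^{-1}(m(X)\wedge m(Y))$. Summing over $X$ and $Y$,
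$$(b-1)L\,m(D(t))\le4Aj_L+\gamma^{-1}\sum_{\substack{X,Y\in D(\gamma t)\\ d(X,Y)=1}}m(X)\wedge m(Y).$$

Write $m(X)\wedge m(Y)=\int_0^\infty\mathbb 1(X,Y\in D(v))\,dv$, and apply Lemma A.3 to $D(v)\cap D(\gamma t)$. This set has at most $1/(\gamma t)$ elements. For $t<1$ we obtain
$$L\,m(D(t))\le Cj_L+C\log\frac1{\gamma t}\;m(D(\gamma t)).$$

Apply this with $t=L^{-9}$, and then with $t=\gamma L^{-9}$ to bound the right side:
$$L\,m(D(L^{-9}))\le Cj_L+C\frac{\log^2L}{L}\,m(\mathcal B^L).$$
Summing over $L>N$ and using (1),
$$\sum_{X:\,m(X)>|X|^{-9}}|X|\,m(X)\le C\frac{\log^2N}{N}. \tag{2}$$

Let $m_N$ be $m$ with these sequences removed. Then (1) and (2) give (P1) and (P2). The sum in (P3) is at most $C\sum_X|X|^{8-9}m(X)\le C/N$. By Lemma A.2, $k$ is blind at some member of the family. □

### A.4. The Exact Tolerance

*Proof of Theorem 4.2.* Suppose first that $\Lambda<1$. Let $p\propto ap_\rho$ be in the family, let $|X|=L$, and put $\beta=\chi(b/(a(X)\rho))$. Then
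$$\mathrm{del}_p(X)\ge L\beta,\qquad \mathrm{ins}_p(X)\le(L+1)\,b\,\chi\Big(\frac{K\rho}{a(X)b}\Big)\le\Lambda(L+1)\beta .$$
Since $\beta\ge\chi(b/(K\rho))$, we have $\mathrm{gap}_p(L)\gtrsim L$ uniformly over the family. Total rates are $O(L+1)$, so (2) holds. The field $g(X,Y)=|X|-|Y|$ has $\mathcal T_pg=\mathrm{del}_p-\mathrm{ins}_p$. Lemma A.1 applied to $k_\delta+g\otimes g$ gives (3).

Now suppose $\Lambda\ge1$, and let $a^*$ attain the maximum. Consider environments that take three values $(a_-,a_0,a_+)$ on the sequences shorter than, as long as, and longer than $X$. In such an environment, each single insertion and each single deletion has rate
$$\alpha=\chi\Big(\frac{a_+\rho}{a_0b}\Big)\quad\text{and}\quad\beta=\chi\Big(\frac{a_-b}{a_0\rho}\Big),$$
respectively. Each substitution has rate $\chi(1)$.

The environment $(1,a^*,K)$ has $b\alpha/\beta=\Lambda\ge1$, so $\mathrm{ins}>\mathrm{del}$ at its center. Place it at one sequence of each length divisible by three. This gives a member of the family that violates (2).

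The environment $(1,1,1)$ has $b\alpha/\beta=\rho<1$. By continuity, some environment has $b\alpha=\beta$. Use that environment at lengths $L\le N$, and use $(1,1,1)$ at greater lengths. Call the resulting rates $\alpha_L$ and $\beta_L$. Define a probability distribution $Q_N$ on lengths by
$$Q_N(L+1)\beta_{L+1}=b\,\alpha_LQ_N(L),$$
and put $m_N(X)=Q_N(|X|)b^{-|X|}$.

The distribution $Q_N$ is constant on $\{0,\dots,N\}$, changes by a fixed factor at the next step, and then decays with ratio $\rho$. In particular $Q_N\le C/N$, which gives (P1).

Next, $m_N$ is bounded by a multiple of $p_\rho$, so $\sum m_NW<\infty$. By construction the current vanishes on every edge. This gives (P2).

Finally, the sum in (P3) is at most
$$CN^{-2}\sum_L(L+1)^8b^{-L}(1+\kappa(L))\to0 .$$
Lemma A.2 proves the last assertion of the theorem, and so (3) fails. □

*Proof of Corollary 4.3.* Let $f(a)$ be the ratio maximized in the definition of $\Lambda$. The identity $\chi(t)/\chi(1/t)=t$ gives $f(1)f(K)=K\rho^2$. Thus $\Lambda\ge\rho\sqrt K$ for every $\chi$. For $\chi(t)=\sqrt t$ we have $f\equiv\rho\sqrt K$.

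For $\chi(t)=1\wedge t$ we have $f(1)=b\wedge K\rho$, which is at least one if $K\rho\ge1$. If $K\rho<1$, then $f(a)=K\rho/a<1$ for all $a\in[1,K]$. □

### A.5. Autoregressive Models

*Proof of Theorem 5.1(A).* Let $g$ be the vector field supported on the edges $\{X,X^-\}$ with $g(X,X^-)=1/n(X,X^-)$. For $p\in\mathcal A_\rho$ and $X\ne\emptyset$, we have $p(X^-)\ge p(X)$. Therefore
$$\mathcal T_pg(X)=1-\sum_{y\in\mathcal B}\rho\,\pi(y\mid X)=1-\rho .$$
Total rates are $O(|X|+1)$, so $k_\delta+g\otimes g$ is integrable for $p$. Apply Lemma A.1 with the field $g/(1-\rho)$. □

*Proof of Theorem 5.1(B).* We prove the following claim. Say $p\in\mathcal A_{\rho,\eta}$ has $\pi(\cdot\mid V)$ uniform whenever $|V|\ge\ell$, and let $\varepsilon>0$. Then we can change $\pi(\cdot\mid V)$ at finitely many $V$ with $|V|\ge\ell$ to obtain $p'\in\mathcal A_{\rho,\eta}$ with $\text{KSD-B}_{p',k}(q)<\varepsilon$. Here $q$ is supported on finitely many sequences, all longer than $\ell$.

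Such changes do not affect the likelihood of any sequence of length at most $\ell$. So the theorem follows by iterating from $p_\rho$, with $\varepsilon\to0$. At each round we take $\ell$ beyond all previously changed prefixes, and beyond all previous samples and their neighbors.

**A Local Modification** Put $\lambda=1+\eta$ and $t=1-1/\lambda$. Then $\lambda\rho>1$ and $t<1/2$. Consider $X=Ux$, with last letter $x$ and $|U|\ge\ell$. Let $\phi(x)=1$, and let $\phi(y)=-1/(b-1)$ for $y\ne x$. To *modify $p$ at $X$*, set
$$b\,\pi(y\mid U)=1-t\phi(y),\qquad b\,\pi(z\mid Uy)=1+\frac{t\phi(y)\phi(z)}{1-t\phi(y)}\qquad(y,z\in\mathcal B).$$
These are probability distributions because $\phi$ sums to zero. They satisfy $|b\pi-1|\le t/(1-t)=\eta$.

The modification multiplies $p(Uy)$ by $1-t\phi(y)$. It multiplies the likelihood of any sequence with prefix $Uyz$ by $1-t\phi(y)(1-\phi(z))$. No other likelihood changes.

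Thus $X$ receives the factor $1/\lambda$, its deletion neighbors receive $1$, and its substitution neighbors receive at least $1$. An insertion neighbor either lacks the prefix $U$, or equals $Uyz$ with $x\in\{y,z\}$. So every insertion neighbor receives the factor $1$, except the $b-1$ sequences $Xz$ with $z\ne x$. Each of these receives a smaller factor and arises from just one insertion.

**An Auxiliary Chain** Fix a large $n$. Define a Markov chain on $S$ as follows. If $\ell<|X|<n$, it leaves $X$ at the rates of $p$ modified at $X$ alone. Otherwise it leaves $X$ at the rates of $p$. Constants below do not depend on $n$.

Call a mutation of $X$ *exceptional* if $|X|\le\ell$, or if it substitutes, deletes, or inserts immediately before one of the first $\ell$ letters. There are $O(1)$ exceptional mutations, each of rate at most one. For any other mutation, the unmodified ratio is $p(Y)/p(X)=(\rho/b)^{|Y|-|X|}$. So the other mutations have these rates:

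- deletions and substitutions have rate $1$;
- insertions have rate $\rho/b$ if $|X|\ge n$;
- insertions have rate $\lambda\rho/b$ if $|X|<n$, apart from $b-1$ that have a smaller rate.

At length $L$, the total deletion rate is therefore $L+O(1)$. The total insertion rate is $\lambda\rho L+O(1)$ for $L<n$, and $\rho L+O(1)$ for $L\ge n$.

The chain is irreducible, and the drift of $|X|$ is at most $-1$ outside a finite set. By Foster's criterion it is nonexplosive and positive recurrent (Meyn & Tweedie, 1993). Let $m$ be its stationary law, and put $Q(L)=m(\mathcal B^L)$.

Balancing the flow between lengths $L$ and $L+1$ gives
$$\frac{Q(L+1)}{Q(L)}=\begin{cases}\lambda\rho+O(1/L),&L<n,\\ \rho+O(1/L),&L\ge n.\end{cases}$$
For each fixed $L$, this ratio is also bounded away from zero uniformly in large $n$. Since $\lambda\rho>1>\rho$, we conclude that
$$Q(L)\le Ce^{-c|L-n|}. \tag{3}$$

**Prefixes Are Spread Out** Form a reference chain by raising all exceptional rates to one, and raising the $b-1$ reduced insertion rates to $\lambda\rho/b$. Its rates dominate those of the auxiliary chain, and the total rates differ by at most a constant $C_0$. So, on the time interval $[0,1]$, the path law of the auxiliary chain has density at most $e^{C_0}$ with respect to that of the reference chain.

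In the reference chain, the times and positions of insertions and deletions do not depend on the letters. Inserted letters are uniform, and each letter is independently redrawn from the uniform distribution at rate $b$. Condition on the initial state and on the history of insertions and deletions. The letters at time one are then independent. Each takes any given value with probability at most $1/b+e^{-b}<2/3$. By stationarity, for every word $V$,
$$m(X\text{ begins with }V)\le e^{C_0}(2/3)^{|V|}. \tag{4}$$

**Sampling** Draw $X_1,\dots,X_M$ independently from $m$, where $M=\lfloor e^{\gamma n}\rfloor$ and $\gamma>0$ is small. By (3), (4) and a union bound, the following both hold with probability at least $1-CMe^{-cn/2}-CM^2n(2/3)^{n/4}$, which tends to one.

- Every $X_i$ has length between $n/2$ and $2n$.
- For $i\ne j$, no sequence in $N_1(X_i)$ shares its first $\lfloor n/4\rfloor$ letters with $X_j$.

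On this event, modify $p$ at every $X_i$ of length less than $n$. The modification at $X_j$ affects only sequences with prefix $X_j^-$. So the modifications act on disjoint sets, and none affects $N_1(X_i)$ for another sample $X_i$. They define a model $p'\in\mathcal A_{\rho,\eta}$ whose rates out of each $X_i$ are those of the auxiliary chain.

Write $\tilde T$ for the rates of that chain, and let $\zeta(X)=\sum_Y\tilde T_{X\to Y}(k_Y-k_X)$. Then $\xi_{p'}(X_i)=\zeta(X_i)$ for every $i$. By (3) and the growth bound on $k$, the double sum defining $E_m\zeta$ converges absolutely, and $E_m\|\zeta\|^2\le e^{o(n)}$. Stationarity gives $E_m\zeta=0$. Hence
$$E\Big\|\frac1M\sum_{i=1}^M\zeta(X_i)\Big\|^2\le\frac{e^{o(n)}}M\to0 .$$

For large $n$, some outcome satisfies both conditions above and makes this norm less than $\varepsilon$. Taking $q$ to be its empirical distribution proves the claim. □
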